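# The Cost of the Block Constraint in Hidden Causal Markov Fields

Claude

*Autonomous unpublished manuscript*

**Abstract:** *In a hidden causal Markov field, the sequential compound method uses all observations before a pixel, while the block constraint method keeps those at most n steps away. We determine how much information the truncation can lose. On a two-dimensional grid with c hidden states, the worst average loss is of order exactly (log c)/(log n). The upper bound needs no assumption of stationarity or mixing. Under non-singular noise, it gives a linear time approximation of the sequential compound method. In three or more dimensions the worst loss does not tend to zero, even under a fixed erasure noise.*

## I. Introduction

A hidden Markov chain can be predicted with a short memory. If it has $c$ states, forgetting all but the last $n$ observations loses on average at most $(\log c)/n$ units of information about the next one, however slowly the chain mixes. This bound, which has the right order, is given by Sharan, Kakade, Liang and Valiant [15]. The underlying comparison of entropies goes back to Birch [3].

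For images, the chain becomes a causal Markov field [1], and the past of a pixel becomes a quadrant. Ronse [13] lists several methods for labelling such a field. Devijver's *sequential compound method* [5] uses the whole quadrant. The *block constraint method* of Kanefsky and Strintzis [10] uses only a block of size $n$ at its corner. The same truncation occurs in prediction from past light cones [8,14]. How much does it cost?

The one-dimensional argument extends to a past defined by a raster scan: the entropy of the boundary of a cube is shared, through the chain rule, among all the pixels inside. Rebeschini and van Handel [12] use an entropy argument to prove the stability of a modified filter. El Alaoui and Montanari [7] use the boundary bound to show that full windows approach optimal estimation, for almost every amount of side information. For quadrants this argument gives nothing. An $n\times n$ square has a boundary of order $n$, and only of order $n$ of its pixels have nested pasts. To our knowledge no general bound was known in this case.

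We show that, for $c$ above an absolute constant, the worst average loss in dimension $d$ has order

$$\frac{\log c}{\log n}\quad(d=2),\qquad\qquad \log c\quad(d\ge3).$$

In Chapter II we prove the upper bound in the plane and apply it to error rates and to computation. In Chapter III we build fields attaining both orders. We also show that a fixed erasure noise still allows logarithmically slow convergence in the plane, and none in space.

## II. The loss in two dimensions

This chapter defines the loss and bounds it. The idea is that information reaching a pixel from afar must be carried by the hidden states at every intermediate scale, and that the different scales use disjoint parts of their entropy.

### II.1. Definitions

We follow [13]. Let $V$ be a finite box in $\mathbb Z^d$, ordered coordinatewise. The set $P(x)$ of predecessors of $x$ consists of the points $x-e\in V$, where $e$ ranges either over the unit vectors or over all non-zero vectors of $\{0,1\}^d$. Our results hold for both choices. We set
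$$BE(x)=\{y\mid y\le x\},\qquad B(x)=BE(x)-\{x\}.$$
For $n\ge2$, let $PE^n(x)$ be the set of points reached from $x$ in at most $n$ steps to a predecessor, and let $D(x)=PE^n(x)-\{x\}$. Then
$$\{y<x\mid \|x-y\|_1\le n\}\subseteq D(x)\subseteq\{y<x\mid\|x-y\|_\infty\le n\}.$$

A *causal Markov field* has states $\lambda_x$ in a set of size $c$, and law
$$\mathbf p(\lambda)=\prod_{x\in V}\mathbf p(\lambda_x\mid\lambda_{P(x)}).$$
The observations $\xi_x$ take finitely many values. Given $\lambda$, they are independent, with laws $Q_x(\cdot\mid\lambda_x)$. The transition probabilities may depend on $x$. We allow them to vanish, but our examples can be made strictly positive by continuity.

The sequential compound method chooses the most probable $\lambda_x$ given $\xi_{BE(x)}$, and the block constraint method the most probable one given $\xi_{PE^n(x)}$. The *excess error* $\mathcal E$ is the difference between their expected proportions of wrong labels. It is an average of non-negative terms. The *information loss* is
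$$G=\frac1{|V|}\sum_{x\in V}\Big(H(\xi_x\mid\xi_{D(x)})-H(\xi_x\mid\xi_{B(x)})\Big),$$
where $H$ is the entropy in natural logarithms. We write $I$ for mutual information. As $\xi_x$ depends on the other observations only through $\lambda_x$, we always have $G\le\log c$.

### II.2. The entropy of a secondary diagonal

Let $d=2$, and extend $\lambda$ and $\xi$ by constants outside $V$. Given an entropy involving some of these variables, we translate all their positions by the same vector, sum over all vectors of $\mathbb Z^2$, and divide by $|V|$. We write $\bar H$ for the result, and similarly $\bar I$. These quantities obey the usual identities and inequalities, and they are invariant under translation. Moreover $\bar H(\lambda_x)\le\log c$, and
$$G=\bar H(\xi_x\mid\xi_{D(x)})-\bar H(\xi_x\mid\xi_{B(x)}),$$
where $D(x)$ and $B(x)$ are now taken in $\mathbb Z^2$.

We cut the plane along a secondary diagonal of thickness two, setting
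$$z_k=(\lambda_{(k,-k)},\lambda_{(k,1-k)}).$$
For an interval $J$, let $z_J=(z_k)_{k\in J}$. For an integer $w\ge0$, let
$$S(k,w)=\{y\mid\|y-(k,-k)\|_\infty<w\},\qquad a(w)=\bar H(z_k\mid z_{(k-w,k)},\,\xi_{S(k,w)}).$$
The number $a(w)$ does not depend on $k$, and
$$2\log c\ge a(0)\ge a(1)\ge\dots\ge0.\tag1$$

Fix an integer $R\ge1$ with $10R\le n$. For $x=(i,j)$ with $R\le i,j<2R$, let $O_x$ be the observation on $[-3R,i]\times[-3R,j]-\{x\}$.

**Lemma 1.** *For every such $x$, we have $G\le\bar I(\xi_x;z_{[-j,i]}\mid O_x)$.*

**Proof.** The pixels of $O_x$ lie in $D(x)$, so $\bar H(\xi_x\mid\xi_{D(x)})\le\bar H(\xi_x\mid O_x)$.

Let $U=\{y\mid y_1+y_2\le1\}$ and $T=BE(x)-U$. Both $U$ and $U\cup T$ contain the predecessors of their points, so the field can be generated first on $U$ and then on $T$. The second stage uses $\lambda_U$ only through $z_{[-j,i]}$. Hence the law of $\xi_x$ given $(\xi_{T-\{x\}},\xi_U,\lambda_U)$ depends only on $\xi_{T-\{x\}}$ and $z_{[-j,i]}$. Since $O_x$ includes $\xi_{T-\{x\}}$, and the same holds after any translation,
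$$\bar H(\xi_x\mid\xi_{B(x)})\ge\bar H(\xi_x\mid\xi_{T-\{x\}},\xi_U,\lambda_U)=\bar H(\xi_x\mid O_x,z_{[-j,i]}).$$
Subtracting gives the result. ∎

**Lemma 2.** *We have*
$$G\le\frac4R\sum_{w=0}^{R-1}\big(a(w)-a(8R)\big).$$

**Proof.** Call the sum $\Sigma$, and let $\Lambda=[-3R,2R)^2$. The bound of Lemma 1 equals $g^-(x)+g^+(x)$, where
$$g^-(x)=\bar I(\xi_x;z_{[-j,0]}\mid O_x),\qquad g^+(x)=\bar I(\xi_x;z_{[1,i]}\mid O_x,z_{[-j,0]}).$$
We sum $g^-$ along columns and $g^+$ along rows.

1) Fix $j$. The observation $O_{(i+1,j)}$ includes $O_{(i,j)}$ and $\xi_{(i,j)}$, while $z_{[-j,0]}$ does not depend on $i$. By telescoping,
$$\sum_{i=R}^{2R-1}g^-(i,j)\le\bar H(z_{[-j,0]}\mid O_{(R,j)})-\bar H(z_{[-j,0]}\mid\xi_\Lambda).$$
Expand both entropies by the chain rule, with $k$ increasing from $-j$ to $0$. For $w=\min(k+j,R)$, the square $S(k,w)$ is observed in $O_{(R,j)}$, and $(k-w,k)\subseteq[-j,k)$. Thus the term of index $k$ in the first entropy is at most $a(w)$. In the second it is at least $a(8R)$, because $\Lambda\subseteq S(k,8R)$ and $k+j<8R$. As $j<2R$, (1) gives
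$$\sum_{i=R}^{2R-1}g^-(i,j)\le\sum_{s=0}^{j}\big(a(\min(s,R))-a(8R)\big)\le2\Sigma.\tag2$$

2) Fix $i$. Now $z_{[1,i]}$ is fixed, and the conditioning at $j+1$ includes the conditioning at $j$ together with $\xi_{(i,j)}$. So
$$\sum_{j=R}^{2R-1}g^+(i,j)\le\bar H(z_{[1,i]}\mid O_{(i,R)},z_{[-R,0]})-\bar H(z_{[1,i]}\mid\xi_\Lambda,z_{(-2R,0]}).$$
Expand again, with $k$ increasing from $1$ to $i$. For $w=\min(i-k,R)$, the square $S(k,w)$ is observed in $O_{(i,R)}$, and $(k-w,k)\subseteq[-R,k)$. The terms of index $k$ are thus at most $a(w)$ and at least $a(8R)$ respectively. Hence
$$\sum_{j=R}^{2R-1}g^+(i,j)\le2\Sigma.\tag3$$

Summing Lemma 1 over the $R^2$ choices of $x$ and using (2) and (3), we get $R^2G\le4R\Sigma$. ∎

**Theorem 3.** *For every hidden causal Markov field with $c$ states on a two-dimensional grid, and every $n\ge10$,*
$$G\le\frac{40\log c}{\lfloor\log_2(n/5)\rfloor}.$$

**Proof.** Let $M=\lfloor\log_2(n/5)\rfloor$ and $\delta(s)=a(s-1)-a(s)\ge0$. For $R=1,2,4,\dots,2^{M-1}$, Lemma 2 reads
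$$G\le4\sum_{s=1}^{8R}\delta(s)\min(s/R,1).$$
We add these $M$ inequalities. For a given $s$, at most three powers of two $R$ lie in $[s/8,s)$, and the sum of $s/R$ over those with $R\ge s$ is at most $2$. By (1), $MG\le20\sum_s\delta(s)\le40\log c$. ∎

### II.3. Error rates and computation

The noise is *non-singular*, with constant $\sigma>0$, if
$$\|vQ_x-uQ_x\|_1\ge\sigma\|v-u\|_1$$
for every $x$ and all distributions $u,v$ on the states. When $Q_x$ does not depend on $x$, this means that its rows are linearly independent. Some such hypothesis is needed to bound $\mathcal E$: otherwise a bit could be shown at the first pixel and copied invisibly to all the others.

**Corollary 4.** *In Theorem 3, if the noise is non-singular, then*
$$\mathcal E\le\frac1\sigma\sqrt{\frac{80\log c}{\lfloor\log_2(n/5)\rfloor}}.$$

**Proof.** Let $u$ and $v$ be the laws of $\lambda_x$ given $\xi_{D(x)}$ and $\xi_{B(x)}$. The term of $x$ in $G$ is the expected divergence of $vQ_x$ from $uQ_x$. By Pinsker's inequality it is at least $\frac12\sigma^2\,\mathbf E\|v-u\|_1^2$.

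The two methods are right at $x$ with probabilities $\mathbf E\Psi(u)$ and $\mathbf E\Psi(v)$, where $\Psi(u)=\sum_b\max_\gamma u(\gamma)Q_x(b\mid\gamma)$. Since $|\Psi(v)-\Psi(u)|\le\|v-u\|_1$, the Cauchy–Schwarz inequality gives $\mathcal E\le\sqrt{2G}/\sigma$. ∎

A linear time implementation of the sequential compound method was obtained under additional assumptions on the field [5,13]. An approximation needs none.

**Corollary 5.** *Fix $c$, $\sigma$ and $\varepsilon>0$. Given the transition probabilities and the noise of a two-dimensional field, a randomized algorithm labels every $x$ from $\xi_{BE(x)}$ in $O(|V|)$ arithmetic operations in all, with an expected error rate within $\varepsilon$ of that of the sequential compound method.*

**Proof.** Choose $n$ by Corollary 4 so that $\mathcal E\le\varepsilon/2$. Draw $N$ independent configurations by raster scans, and apply the block constraint method with the law of $\lambda_{PE^n(x)}$ replaced by its empirical law. This takes $O(Nn^2)$ operations per pixel. The replacement increases the probability of error by at most the $\ell^1$ distance between the two laws. The expectation of that distance is at most $(c^{(n+1)^2}/N)^{1/2}$, which is below $\varepsilon/2$ for a constant $N$. ∎

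## III. Fields with a large loss

In our examples a random *secret* is shown once, carried unseen for a long time, and then delivered simultaneously to many pixels. None of these pixels is before another, so each of them benefits from the remote observation.

### III.1. Circuits

Let $d\in\{2,3\}$, and let $F$ be a field with $q$ elements. A *site* is a pair $(u,t)$, with a position $u\in\mathbb Z^{d-1}$ and a time $t\in\mathbb Z$. A *circuit* is a finite family of variables in $F$, each placed at a site, with at most ten per site. A variable at $(u,t)$ is either *fresh*, that is, drawn uniformly and independently, or a linear combination of variables at sites $(u',t-1)$ with $\|u-u'\|_\infty\le2$. We map sites to pixels by
$$\phi(u,t)=(4t+u_1,\ \dots,\ 4t+u_{d-1},\ 4t-u_1-\dots-u_{d-1}).$$

**Lemma 6.** *There is an absolute constant $\kappa$ such that every circuit is realized by a causal Markov field with states in $F^\kappa$. A variable at $(u,t)$ is stored at $\phi(u,t)$, and at no more than $\kappa$ pixels in all. For $x=\phi(u_0,t_0)$:*

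*(i) if the variable is used, directly or not, to compute one at $(u_0,t_0)$, then $\phi(u,t)\in B(x)$;*

*(ii) if it is stored in $B(x)$, then $t<t_0$ and $\|u-u_0\|_\infty\le8(t_0-t)$;*

*(iii) if it is stored in $D(x)$, then $t_0-t\le n$.*

**Proof.** For $\|v\|_\infty\le2$, the vector $\phi(v,1)$ has non-negative coordinates with sum $4d$. For each use of a variable, copy it along an increasing lattice path of length $4d$ to the pixel where it is used. Let $\lambda_y$ be the list of the boundedly many variables and copies at $y$, padded with zeros. It is computed from $\lambda_{P(y)}$ and fresh variables, so the field is causal, and (i) holds.

All copies lie after $\phi(u,t)$. In (ii), the vector $\phi(u_0-u,t_0-t)$ is therefore non-negative and non-zero, which gives both inequalities. In (iii), comparing coordinate sums gives $4d(t+1)\ge4dt_0-dn$, so $t_0-t\le n/4+1\le n$. ∎

We will use periodic families of independent finite circuits, called *trees*, and keep those that fit in a large box $V$. The image of $\phi$ has index $4d$. A periodic set of sites of density $\delta$ thus gives a proportion at least $\delta/(5d)$ of the pixels of $V$.

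### III.2. Sharpness in the plane

Take $m\ge2$, an odd width $w$, and an integer $L\ge mw$. Place a root at each site $(2^{m+1}La,\,Lb)$, with $a,b\in\mathbb Z$. From each root we draw a binary tree of paths. For $l=m,\dots,1$ in turn, each path splits in two. The two parts move with speeds $+1$ and $-1$ for $2^{l-1}L$ steps, and then rest for $w$ steps. We call them *branches of level $l$*. Each point $(u,t)$ of a branch is thickened to a *layer* of $w$ *cells*, at the sites $(u+k,t)$ with $|k|<w/2$.

The leaves occur at the odd multiples of $L$, once every $L$ steps. Those of one tree are simultaneous.

**Lemma 7.** *Every site carries at most three cells.*

**Proof.** A branch of level $l$ starts from a position divisible by $L$, at a time congruent to $(m-l)w$ modulo $L$. For a cell of offset $k$ moving to the right, its site $(u,t)$ thus satisfies
$$t-u\equiv(m-l)w-k\pmod L.$$
As $L\ge mw$, the site determines $l$ and $k$. The starting positions of level $l$ are $2^{l+1}L$ apart, so $u-k$ determines the starting position. Then $t$ determines the tree. There is therefore at most one such cell, and likewise at most one moving to the left.

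For a resting cell, $u-k$ is an odd multiple of $2^{l-1}L$. So $u$ determines $k$ and $l$, and $t$ determines the tree, since $w\le L$. ∎

**Theorem 8.** *There are absolute constants $c_0$ and $\gamma>0$ such that, for all $c\ge c_0$ and $n\ge2$, some two-dimensional hidden causal Markov field with $c$ states has*
$$G\ge\gamma\,\frac{\log c}{\log n}.$$

**Proof.** Take $w=1$ and $L=m=\lceil\log_2n\rceil+1$. Each root draws a fresh secret, which is copied along its tree. From each leaf $(u,t)$ we copy it further to the sites $(u+v,t+s)$ with $|v|\le s\le L-1$. These triangles are disjoint, so by Lemma 7 we have a circuit. Call *outputs* the $2L-1$ sites of a triangle with $s=L-1$. Their density is at least $1/(2m)$.

Add to the state one coordinate, equal to the secret at the pixels of roots and outputs, and to zero elsewhere. Let $\xi_x$ be that coordinate.

Let $x$ be the pixel of an output. By Lemma 6, the root of its tree lies in $B(x)$ but not in $D(x)$, and no output of that tree lies in $B(x)$. Thus $\xi_x$ is determined by $\xi_{B(x)}$ and uniform given $\xi_{D(x)}$. This gives $G\ge(\log q)/(20m)$. Take for $q$ the largest power of two with $q^{\kappa+1}\le c$. ∎

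Theorem 3 does use causality. Replace each tree by a single path moving for $N>n$ steps, and force the $2N+1$ simultaneous sites within distance $N$ of the root's position to hold the value at its end. Show the secret there and at the root, and repeat with periods $2N+1$ in position and $1$ in time. The constraints are equalities between neighbouring pixels, so this is a non-causal Markov field. Its loss has order $\log q$ for every $n$.

### III.3. Hiding a secret from erasure noise

The noise above is singular. We now take the *erasure noise*: $\xi_x=\lambda_x$ with probability $\pi$, and otherwise $\xi_x$ is a blank. It is non-singular with $\sigma=\pi$. A secret copied along a long path would be seen, so we split it into additive shares and keep refreshing them. This device comes from private circuits [2,9], and its analysis through connectivity is close to that of Dziembowski, Faust and Żebrowski [6].

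A *branch* of width $w=2h+1$ and length $\ell\ge w$ is now a rectangle of cells $(s,k)$, with $1\le s\le\ell$ and $|k|\le h$. Its layers occur at successive times. The cell $(s,k)$ holds a share $y_{s,k}$ and, if $k<h$, a fresh variable $r_{s,k}$. With $r_{s,h}=r_{s,-h-1}=0$, we set
$$y_{s+1,k}=y_{s,k}+r_{s,k}-r_{s,k-1}.\tag4$$
A branch has at most two children, of a common width $w$ or $w-2$. Each receives the vector $(y_{\ell+1,k})_k$ as its first layer of shares. If the width drops, the two extreme shares are added to their neighbours. The sum of the shares is preserved throughout.

A tree begins with a *stem* of $m$ successive copies of a fresh secret $\omega$. Its two top branches then start with the share $\omega$ at $k=0$ and zeros elsewhere. Its terminal branches have width one, so their last cells hold $\omega$. These cells are the *outputs*.

Fix the pixel $x$ of an output, and the set of unerased pixels. A cell of the tree is *bad* if one of its variables is stored at an unerased pixel of $D(x)$, and *good* otherwise. A branch of width $w$ is *sound* if some 4-connected set of good cells misses fewer than $w/5$ cells of its first layer, and fewer than $w/5$ of its last.

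**Lemma 9.** *Suppose that the stem and the top branches end more than $n$ steps before the output, and that every branch is sound. Then $\omega$ is uniform given $\xi_{D(x)}$.*

**Proof.** By Lemma 6(iii), the stem is not stored in $D(x)$ and the top branches are entirely good. Choose a connected set witnessing soundness in each branch, taking all the cells in a top branch.

Consider a branch of width $w$ with children of width $w'$, so that $w\le3w'$. Fewer than $w/5+2w'/5\le w'$ indices are missed in its last layer or in the first layer of a child. Some index in the children's range is therefore available in all of them. Thus we can choose in every branch a path of good cells from the first layer to the last, starting at the index where the parent's path ends, or at $0$ in a top branch.

Send a unit flow along each path. Let $y_{s,k}$ be the net flow from $(s-1,k)$ to $(s,k)$, and $r_{s,k}$ the net flow from $(s,k+1)$ to $(s,k)$. Conservation of flow is equation (4), and the flow leaving a branch enters each of its children. We obtain a solution of the equations of the circuit with $\omega=1$, vanishing on all bad cells and on the other trees. Adding a multiple of it preserves the law of the fresh variables and the value of $\xi_{D(x)}$, while shifting $\omega$ arbitrarily. ∎

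**Lemma 10.** *A branch of width $w$ and length $\ell$ is unsound with probability at most $\ell\eta^w$, where $\eta$ depends only on $\pi$ and tends to $0$ with $\pi$.*

**Proof.** A cell occupies at most $2\kappa$ pixels, and a pixel serves at most $\kappa$ cells. Among any $s$ cells, we can thus find at least $s/(2\kappa^2)$ occupying disjoint sets of pixels. For small $\pi$, the $s$ cells are all bad with probability at most $\theta^s$, where $\theta=(2\kappa\pi)^{1/(2\kappa^2)}$.

Call *clusters* the 8-connected components of bad cells in the branch. Suppose that:

(a) every cluster has fewer than $w$ cells;

(b) the clusters meeting the first layer have fewer than $w/5$ cells in all, and likewise for the last layer.

By (a) and $\ell\ge w$, the bounding box of a cluster has a 4-connected complement in the branch. Now two good cells of a rectangle which are not joined by a good 4-path are separated by a single cluster, by planar duality. So all the cells outside the bounding boxes lie in one good component. By (b), the branch is sound.

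There are at most $C^s$ 8-connected sets of $s$ cells containing a given cell, for an absolute constant $C$. Hence (a) fails with probability at most $\ell w(C\theta)^w$. The clusters meeting a layer form a connected set together with that layer. After enlarging $C$, (b) therefore fails with probability at most $2\sum_{s\ge w/5}C^{s+w}\theta^s$. Both bounds have the required form. ∎

### III.4. Lower bounds under erasure noise

A binary tree with aligned leaves needs a logarithmic factor of extra area [4], which the H-shaped layout avoids [11]. Three dimensions leave room for the latter, even with widened branches.

**Theorem 11.** *There are absolute constants $\pi_0,\gamma>0$ with the following property. Take the erasure noise on $F^\kappa$ with $0<\pi\le\pi_0$, let $n\ge2$, and set $m=\lceil\log_2n\rceil+\lceil2/\pi\rceil$.*

*(i) For every $d\ge3$, some causal Markov field has $G\ge\gamma\pi\log q$ and $\mathcal E\ge\gamma q^{-\kappa}$.*

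*(ii) For $d=2$, some causal Markov field satisfies the same bounds divided by $m^4$.*

**Proof.** 1) *The trees for $d=3$.* Let $\rho_l=2^{l+1}-2$, so that
$$\rho_l-(\rho_{l-1}+\dots+\rho_1)=2l.\tag5$$
Place roots at the sites $(2^{m+3}a,b)$, with $a\in\mathbb Z^2$ and $b\in\mathbb Z$. The stem ends at the root, moving with velocity $(1,0)$. For $l=m,\dots,1$, each path splits into two branches moving with velocities $\pm(1,0)$ for $\rho_l$ steps. Each of these splits into two moving with velocities $\pm(0,1)$ for $\rho_l$ steps. These branches of level $l$ have width $2l-1$, and the cell $k$ of a layer is displaced by $(k,k)$.

We check the number of cells per site. Trees with different $a$ occupy disjoint positions, so let $a=0$. Let $C_l$ be the set of sums $\pm\rho_m\pm\dots\pm\rho_{l+1}$, with $C_m=\{0\}$. By (5), the intervals $e+[-l,l]$, for $0\le l\le m$ and $e\in C_l$, are pairwise disjoint. For a fixed $l$, so are the intervals $e+[-\rho_l,\rho_l]$.

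A cell of level $l$ moving along the first axis has second coordinate in $C_l+k$. That coordinate determines $l$, $k$ and the element of $C_l$. The first coordinate then determines the branch and the layer, and the time determines $b$. The same holds along the second axis, where the first coordinate lies in $C_{l-1}+k$. A site thus carries at most two cells and one variable of a stem, and we have a circuit. The outputs have density $1/64$.

Fix an output. A cell of level $l$ in its tree precedes it by at most $2^{l+3}$ steps. By Lemma 6(ii), it can be bad only if their positions are within distance $2^{l+6}$. As the points of $C_l$ are more than $2\rho_l$ apart, this concerns at most $C'$ branches of level $l$, for an absolute constant $C'$. By Lemma 10, some branch is unsound with probability at most
$$C'\sum_{l\ge1}\rho_l\,\eta^{2l-1},$$
which is at most $1/4$ if $\pi_0$ is small.

2) *The trees for $d=2$.* Use the layout of Section III.2 with $w=2m+1$ and $L=w^2$, and a resting stem. Prolong each leaf by a *tail* of resting branches of widths $2m-1,2m-3,\dots,1$, each as long as it is wide. A tail lasts $m^2\le L$ steps. By Lemma 7, a site carries at most four cells and one variable of a stem, so we have a circuit. The outputs have density $1/(2w^4)$.

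Fix an output. The other tails of its tree are at distance at least $2L-m>8m^2$, so they are good by Lemma 6(ii). The tree has fewer than $2^{m+1}$ branches of width $w$, each of length at most $2^mw^2$. Some branch is thus unsound with probability at most
$$w^2(2\eta)^w+\sum_{j\ge1}j\eta^j,$$
which is again at most $1/4$ if $\pi_0$ is small.

3) *The loss at an output.* In both cases the top branches end more than $n$ steps before the outputs. Let $x$ be the pixel of an output. Its stem is stored in $B(x)$, and is entirely erased with probability at most $(1-\pi)^m\le1/4$. By Lemma 9, with probability at least $1/2$ the secret is determined by $\xi_{B(x)}$ and uniform given $\xi_{D(x)}$.

The circuit is linear. Hence $\lambda_x$ is uniform on an affine space of some dimension $\alpha$ given $\xi_{B(x)}$, and of some dimension $\beta$ given $\xi_{D(x)}$. We always have $\alpha\le\beta\le\kappa$, and $\alpha<\beta$ with probability at least $1/2$. The terms of $x$ in $G$ and in $\mathcal E$ are therefore
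$$\pi\,\mathbf E(\beta-\alpha)\log q\ge\tfrac12\pi\log q,\qquad(1-\pi)\,\mathbf E(q^{-\alpha}-q^{-\beta})\ge\tfrac12(1-\pi)q^{-\kappa}.$$
Multiplying by the proportion of outputs proves the theorem for $d=2$ and $d=3$. For $d>3$, take independent copies of the three-dimensional field on parallel slices. ∎

With $\pi=\pi_0$ and $q$ the largest power of two such that $q^\kappa\le c$, part (i) gives a loss of order $\log c$. Together with Theorems 3 and 8, this establishes both orders announced in the introduction.

We end with two remarks on the scope of these results. First, fix the erasure noise of Theorem 11 and ask for a block size guaranteeing an excess error below $\varepsilon$ for all fields. In the plane, Corollary 4 and Theorem 11(ii) place the least such size between $\exp(C_1\varepsilon^{-1/4})$ and $\exp(C_2\varepsilon^{-2})$ for small $\varepsilon$. We have not determined the exponent. In three dimensions no such size exists.

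Second, our examples use transition probabilities that vary with the pixel, as the model of [13] permits. We do not know whether a homogeneous plane field can attain the order of Theorem 3.
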